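# Random Walk-based In-network Computation: Capacity within a Factor of Two on Transitive Networks, and the Price of Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network must deliver to a sink a stream of values of a function whose schema is a binary tree on $K$ operands. Packets move only by simple random walk steps and are never copied. We prove that on every vertex-transitive network of degree $d$ the best possible rate lies between $1/(d\Lambda)$ and $2/(d\Lambda)$, where $\Lambda$ is an explicit weighted sum of effective resistances among the sources and the sink. The upper bound holds even for centralised adaptive schedulers. The lower bound is achieved by a decentralised algorithm that knows nothing about the topology.

We then address two questions left open by Gillani, Vyavahare and Bagchi about their algorithm Flexible Random-Compute: what its rate is, and whether it always beats their fixed algorithm. We give a lower bound on its rate on every network. For the algorithm as specified, with at most one combination per received packet, this bound is tight on complete graphs, hypercubes and tori of dimension at least three. There the rate is $\Theta(1/W)$, where $W$ is the sum of the heights of the operations in the schema, and a fixed placement can be better by a factor of order $K$. On every regular network, all but a vanishing fraction of the flexible algorithm's operations take place at the sources, and its rate is at most four times that of our algorithm.

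**Keywords:** function computation, random walks, effective resistance, queueing networks, throughput

## 1 Introduction

A sensor network can reduce its traffic by combining data on the way to the sink. Random walks are an attractive way to move the data, because they need no routing tables. For a symmetric function such as a sum, any two packets that meet can be combined. For a general formula, each packet has exactly one partner, which it must find among all the packets in the network.

Gillani, Vyavahare and Bagchi [9] introduced this problem and proposed two algorithms. In Fixed Random-Compute, each operation is assigned to a node in advance. In Flexible Random-Compute, partners are combined wherever they meet. They left the rate of the flexible algorithm open, and proposed proving that it always does better than the fixed one.

Behind both questions lies a more basic one: how fast can *any* algorithm based on random walks compute? A scheduler might hold some packets, move others, and revise its choice of meeting points after every step. We show that on vertex-transitive networks all of this freedom is worth at most a factor of two.

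**Our contributions**

1. We determine the capacity of random walk-based computation within a factor of two, for every vertex-transitive network, binary tree schema, and choice of sources and sink. The algorithm that achieves the lower bound is decentralised and ignores the topology (Theorem 1).
2. We show that on regular networks the flexible algorithm *condenses*: asymptotically it computes only at the sources, and each source performs at most one operation per round on average (Theorem 2).
3. We bound the rate of the flexible algorithm from below on all networks. We prove a matching upper bound, for all schemas, on a class of regular networks that includes complete graphs, hypercubes, tori of dimension at least three and strong expanders (Theorem 3).
4. We deduce that the flexible algorithm does not always beat the fixed one, either in rate or in computation time (Corollary 4).

**Related work**

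When routes can be chosen, the rate of a tree schema is given by a linear program [15]. Queue-based policies are studied in [2, 6]. Li et al. [12] give a centralised throughput-optimal policy for acyclic schemas, including the matching of packets by round. These results do not apply when the next hop is random. For random walks, [8] treats data collection without computation, and [9] states spectral and cut bounds for the fixed algorithm. We know of no earlier bounds on the rate of the flexible algorithm beyond general cut bounds.

Coalescing walks in which any two tokens may merge are studied in [3, 4, 11]. The closest work in technique is that of Coppersmith, Tetali and Winkler [5] and Tetali and Winkler [17]. They analyse two tokens under an arbitrary scheduler, using a potential whose drift does not depend on which token moves. We use a version of their potential that counts the transmissions of a single node, and we sum it around a tour of the schema.

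The quantity $\Lambda$ that results is Pauplin's tree length from phylogenetics [13], whose description as an average over tours is due to Semple and Steel [14]. Our algorithm borrows the idea of *lifting* leaf labels from tree alignment [18, 19]. The fixed-point equation in Lemma 5 is the traffic equation of Goodman and Massey [10].

**Paper organization**

Section 2 sets up the model and Section 3 describes the algorithms. Section 4 states the results and gives examples. Section 5 contains the proofs, and Section 6 discusses limitations.

## 2 Modelling Assumptions

### 2.1 Network and Computation Model

**The network.** The network is a connected simple graph $G=(V,E)$ with $n$ nodes and maximum degree $\Delta$. It has $K\ge2$ sources $u_1,\dots,u_K$ and a sink $u_0$, all distinct. We write $\alpha$ for the indicator function of the set of sources. Time is slotted, time $t$ is the start of slot $t$, and the network is empty at time $0$.

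**Data generation.** As in [9], each source independently generates an operand in each slot with probability $\beta\in(0,1)$. The $\ell$-th operands of the sources form *round* $\ell$. Let $A_i(t)$ be the number of operands generated at $u_i$ before time $t$.

**The computation.** The schema $\mathcal T$ is a rooted tree with leaves $1,\dots,K$. Its internal nodes, called *gates*, have two children each. A packet is labelled by a round and a node of $\mathcal T$. Two packets of one round with sibling labels are *partners*. A node that holds two partners may *combine* them, which performs their parent gate and replaces them by one packet with the parent's label.

A packet labelled by the root is *delivered*, and disappears, as soon as it is at the sink. A round is *started* once one of its operands has been generated, and is *pending* from then until its delivery.

**Random walk algorithms.** In each slot, each node may send one of the packets it holds. The recipient is a uniformly random neighbour, drawn independently after the packet has been chosen. Packets are not copied. A *random walk algorithm* is any rule for deciding which packets to send and when to combine partners. The rule may be randomised and may depend on the entire history of the network.

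### 2.2 Parameters of the Schema and the Network

Let $R(x,y)$ be the effective resistance in $G$, with maximum $R_{\max}$. It is a metric, and $R(x,y)\ge1/\deg(x)$ for $x\ne y$. Put
$$g_v(x,y)=\tfrac12\big(R(v,x)+R(v,y)-R(x,y)\big).$$

Attach an extra leaf $0$ to the root of $\mathcal T$, and let $\operatorname{dist}$ be the distance in the resulting tree. Define
$$p_{ij}=2^{1-\operatorname{dist}(i,j)},\qquad \Lambda=\sum_{0\le i<j\le K}p_{ij}\,R(u_i,u_j).$$

The *height* $h(a)$ of a gate $a$ is its largest distance to a leaf below it, and $h$ is the height of the root. Let
$$W=\sum_{\text{gates }a}h(a).$$
A complete binary tree has $K-1\le W<2K$. The *chain* $((x_1\oplus x_2)\oplus x_3)\oplus\cdots$ has $W=K(K-1)/2$.

Finally, let $\rho=\Delta R_{\max}\ge1$. For a $d$-regular graph, let
$$\kappa=d\min\{g_m(x,y):m\in V,\ x,y\ne m\},$$
and let $\omega$ be the difference between the largest and smallest values of $\frac1n\sum_yR(x,y)$ over $x\in V$. Vertex-transitive graphs have $\omega=0$.

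## 3 The Algorithms

In both algorithms below, each node $v$ has a transmission queue, of length $Q_t(v)$ at time $t$. Whenever this queue is non-empty, $v$ sends a uniformly chosen packet from it. We write $N_t=\sum_vQ_t(v)$.

### 3.1 Lifted Random-Compute Algorithm

A *placement* assigns each gate to a node and each leaf to its source. The *destination* of a packet is the node of its parent gate, or the sink in the case of the root. A packet at its destination waits outside the transmission queue and is combined as soon as its partner is there. All other packets are in transmission queues. Fixed Random-Compute [9] uses the same one-to-one placement in every round.

Our algorithm, *Lifted Random-Compute*, varies the placement with the round. Number the gates $1,\dots,K-1$.

1. In round $\ell$, gate $j$ points to its left or right child according to the $j$-th lowest binary digit of $\ell$.
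2. Following the pointers down from a gate leads to a leaf $i$. The gate is placed at $u_i$.

Thus one operand of each gate stays where it was created, and the other walks to it. Several gates may share a source. A source needs to know only $\mathcal T$ and its own index, and all other nodes just forward packets.

### 3.2 Flexible Random-Compute Algorithm

This is Algorithm 2 of [9]. Every packet is in a transmission queue. After the transmissions of a slot, two partners are combined if they are at the same node and at least one of them has just arrived. The results of these combinations, and the newly generated operands, then join the queues. In particular, a received packet triggers at most one combination, and a queue length changes by at most $n$ per slot.

## 4 Performance Metrics and Our Results

In [9] a rate is called stable if the queue lengths have a proper limiting distribution. The flexible algorithm has no such rate in $(0,1)$. Indeed, if $i$ and $j$ are sibling leaves, then $N_t\ge|A_i(t)-A_j(t)|$, and so
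$$N_t\to\infty\quad\text{in probability}.\tag{1}$$
This is caused by the sources drifting apart, however lightly the network is loaded. We therefore measure throughput.

**Definition 1 (Sustained rate).** An algorithm *sustains* $\beta$ if the expected number of rounds delivered by time $T$ is $\beta T-o(T)$. Equivalently, the expected number of pending rounds is $o(T)$. The *capacity* $\beta_{\rm opt}$ is the supremum of the rates sustained by random walk algorithms.

As in [9], the *computation time* $\tau^\ell$ is the time by which the first $\ell$ rounds have all been delivered. If $\tau^\ell/\ell\to1/\beta$ in probability, then $\beta$ is sustained.

**Theorem 1 (Capacity).**

(a) *On every network, Lifted Random-Compute sustains every $\beta<1/(\Delta\Lambda)$, and $\tau^\ell/\ell\to1/\beta$ almost surely.*

(b) *If $G$ is $d$-regular and some random walk algorithm sustains $\beta$, then $\beta d(\Lambda-K\omega)\le2$.*

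*In particular, on every vertex-transitive network,*
$$\frac1{d\Lambda}\le\beta_{\rm opt}\le\frac2{d\Lambda}.$$

Let $C_T(v)$ be the number of combinations performed at $v$ before time $T$.

**Theorem 2 (Condensation).** *Run Flexible Random-Compute on a $d$-regular network with any $\beta\in(0,1)$. For every node $v$,*
$$\limsup_{T\to\infty}\frac{\mathbb E\,C_T(v)}T\le\beta\alpha(v).$$
*If $\beta$ is sustained, then $\beta\le4/(d\Lambda)\le8/(K+1)$.*

**Theorem 3 (Flexible model rate).**

(a) *On every network, Flexible Random-Compute sustains every $\beta\le\dfrac1{2000\,\rho W}$.*

(b) *On a regular network with $\kappa>0$, it sustains no $\beta>\dfrac{10^5\rho}{\kappa W}$.*

**Corollary 4 (Fixed versus flexible).**

(a) *On a regular network, if the flexible algorithm sustains $\beta$, then Lifted Random-Compute sustains every rate below $\beta/4$.*

(b) *For the chain on a complete graph, Fixed Random-Compute with any placement sustains rate $1/(4K)$. The flexible algorithm sustains only rates $O(1/K^2)$.*

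(c) *For the complete binary schema there is a 3-regular network on which Fixed Random-Compute, suitably placed, sustains every rate below $1/(3\log_2K+3)$. The flexible algorithm sustains no rate above $8/(K+1)$.*

*In (b) and (c), for large $K$ and suitable $\beta$, there are infinitely many $\ell$ for which the flexible computation time $\tau^\ell$ is not stochastically dominated by the fixed one.*

**Rate results: Discussion and examples**

Theorem 3 gives rate $\Theta(1/W)$ whenever $\rho=O(1)$ and $\kappa=\Omega(1)$. If $R_{\min}$ is the least resistance between distinct nodes, then $\kappa\ge d(R_{\min}-R_{\max}/2)$.

Every $d$-regular graph satisfies $R_{\min}\ge2/(d+1)$ and $R_{\max}\le2/(d(1-\lambda_2))$, where $\lambda_2$ is the second eigenvalue of the walk. Hence $d\ge4$ and $\lambda_2\le1/3$ give $\rho\le3$ and $\kappa\ge1/10$. With high probability, this covers random regular graphs of large fixed degree [7].

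Let $t_{\rm hit}$ be the maximum hitting time. Vertex-transitive graphs have $\rho=2t_{\rm hit}/n$. On complete graphs, hypercubes and tori, every hitting time between distinct nodes is at least $n-1$, so $\kappa\ge(2n-2-t_{\rm hit})/n$. The ratio $t_{\rm hit}/n$ tends to $1$ for complete graphs and hypercubes, and to a limit below $1.52$ for tori of fixed dimension at least three [1]. Theorem 3 is therefore tight for these families as well.

On any vertex-transitive graph the average resistance is at least $R_{\max}/2$. The worst choice of sources and sink therefore has $d\Lambda=\Theta(K\rho)$. This gives the following rates.

| Network | Capacity, any schema | Flexible, complete binary schema | Flexible, chain |
|---|---|---|---|
| Complete graph, hypercube, torus of dimension $\ge3$ (any sources and sink) | $\Theta(1/K)$ | $\Theta(1/K)$ | $\Theta(1/K^2)$ |
| Two-dimensional torus (worst sources and sink) | $\Theta(1/(K\log n))$ | $\Theta(1/(K\log n))$ | $\Omega(1/(K^2\log n))$ |
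| Cycle (worst sources and sink) | $\Theta(1/(Kn))$ | $\Theta(1/(Kn))$ | $\Omega(1/(K^2n))$ |

## 5 Proofs

In this section $G$, $\mathcal T$ and $\beta$ are fixed and $T\to\infty$. Constants in $O(\cdot)$ may depend on $G$, $\mathcal T$ and $\beta$. We write $e=T^{2/3}$ and $(Pf)(v)=\sum_{x\sim v}f(x)/\deg(x)$.

We use one standard fact [1, 16]: $\deg(y)\,g_v(x,y)$ is the expected number of visits to $y$ by a walk from $x$ before it hits $v$. Note that $0\le g_v\le R_{\max}$ and $g_v(x,x)=R(v,x)$. If $x'$ is a uniform neighbour of $x$, first-step analysis gives
$$\mathbb E\,g_v(x',y)-g_v(x,y)=\frac{\mathbf 1[x=v]-\mathbf 1[x=y]}{\deg(x)}.\tag{2}$$
We reveal the recipients in a slot one at a time, so that (2) applies to each move. Taking $x=v\ne y$ in (2) also shows that $\kappa\le1$.

In a given round, the *position* of leaf $i$ is the node holding the packet labelled by $i$ or an ancestor of $i$. Before the operand is generated, its position is $u_i$. The position of leaf $0$ is always $u_0$.

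### 5.1 Capacity Analysis

Order the two children of every gate independently and uniformly at random. This orders the leaves $1,\dots,K$ from left to right, and leaf $0$ closes the order into a cycle. Let $\sigma(i)$ be the successor of $i$.

The event $\sigma(i)=j$ prescribes the order at each of the $\operatorname{dist}(i,j)-1$ gates between $i$ and $j$, so it has probability $p_{ij}$. Therefore
$$\Lambda=\tfrac12\,\mathbb E\sum_{i=0}^KR(u_i,u_{\sigma(i)}),\qquad\text{and hence}\qquad \Lambda\ge\max_{i,j}R(u_i,u_j),\quad \Lambda\ge\frac{K+1}{2\Delta}.\tag{3}$$

**Lemma 1 (Load inequality).** *Suppose that a random walk algorithm sustains $\beta$ on any network. Let $\mu$ be a limit point of the vectors $\mathbb E\,C_T/(\beta T)$. Then $\mu$ has total mass $K-1$, and for every node $v$,*
$$\frac2{\beta\deg(v)}\ \ge\ \Lambda+R(v,u_0)+\sum_x\big(\mu(x)-\alpha(x)\big)R(v,x).$$

*Proof.* A delivered round has $K-1$ combinations, and the expected number of pending rounds is $o(T)$. This gives the total mass.

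Fix $\sigma$ and a round, and let $X_i$ be the position of leaf $i$. Call the $K+1$ pairs $(i,\sigma(i))$ *links*. Each gate owns one link, which joins the last leaf of its left subtree to the first leaf of its right subtree. This link *closes* when the gate is performed. The two links at leaf $0$ close on delivery. Let
$$\Phi=\sum_{i=0}^Kg_v(X_i,X_{\sigma(i)}),$$
where each term is frozen when its link closes.

Every packet carries an interval of leaves. The links inside this interval are closed, and the two links leaving it are open. By (2), sending the packet from $x$ raises $\Phi$ in expectation by at most $2\cdot\mathbf 1[x=v]/\deg(v)$. Generating and combining packets do not change $\Phi$. Node $v$ sends at most $T$ packets before time $T$, so the expected increase of $\Phi$, summed over all rounds, is at most $2T/\deg(v)$.

Initially,
$$\Phi=\sum_{i=0}^KR(v,u_i)-\tfrac12\sum_{i=0}^KR(u_i,u_{\sigma(i)}).$$
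For a delivered round in which gate $a$ was performed at node $m_a$, the final value is $2R(v,u_0)+\sum_aR(v,m_a)$. Pending rounds contribute $o(T)$ in expectation. Sum over the rounds, divide by $\beta T$, pass to the limit, and average over $\sigma$ using (3). ∎

Next consider placements $\phi_\ell$ that are periodic in the round $\ell$. Let $L(v)$ be the expected number of transmissions by $v$ per round, averaged over a period. That is, $L(v)$ is the average of
$$\deg(v)\sum_{z\in\mathcal T}g_{\operatorname{dest}(z)}(\phi_\ell(z),v).$$

**Lemma 2.** *If $\beta L(v)<1$ for all $v$, then $\tau^\ell/\ell\to1/\beta$ almost surely.*

*Proof.* Let $B_t(v)$ count the transmissions by $v$ before time $t$, and put
$$y_t(v)=\frac{\beta L(v)t-B_t(v)}{\deg(v)}.$$
Let $U_t(v)$ be the expected number of further transmissions by $v$ that the started rounds require, given the present state. Packets not yet created are counted from their future birthplaces. Then $U_t(v)+B_t(v)$, minus the initial expected requirement of the started rounds, is a martingale with bounded increments.

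Apply Azuma's inequality to these martingales, to the generation counts and to the reception counts. Outside an event of probability $\exp(-T^{\Omega(1)})$, for all $v$ and all $t\le T$,
$$\deg(v)\,y_t(v)=U_t(v)+O(e),\qquad Q_t(v)\ge\sum_{x\sim v}\big(y_t(v)-y_t(x)\big)-O(e).\tag{4}$$
For the second relation, let $\nu(v)$ be the average number of gates placed at $v$, plus one if $v=u_0$. Conservation of packets in a round gives $\alpha+PL-L=\nu$. The combinations, deliveries and waiting operands at $v$ together number at most $\beta\nu(v)t+O(e)$. Hence $Q_t\ge\beta\alpha t+PB_t-B_t-\beta\nu t-O(e)$, which is the stated bound.

Let $M$ be the maximum of $y$ over all nodes and all times up to $T$, attained at time $t$. Suppose that $y_t(v)\ge M-O(e)$, and let $s\le t$ be the last time with $Q_s(v)=0$. While $v$ is busy, $y(v)$ falls at a constant positive rate. Since $y_s(v)\le M$, we get $t-s=O(e)$, and so $Q_t(v)=O(e)$. Moreover, (4) at time $s$ forces $y_s(x)\ge M-O(e)$ for every neighbour $x$ of $v$, and hence $y_t(x)\ge M-O(e)$.

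By connectivity, $N_t=O(e)$. A pending round either has a packet in a transmission queue or lacks an operand that is yet to be generated. So $O(e)$ rounds are pending at time $t$, and (4) gives $M=O(e)$. Consequently $Q_s(v)\le U_s(v)=O(e)$ for all $v$ and all $s\le T$.

While this bound holds, each queued packet is sent with probability $\Omega(1/e)$ per slot. Except with probability $\exp(-T^{\Omega(1)})$, no packet therefore spends more than $T^{3/4}$ of the first $T$ slots travelling. Take $T=\lceil2\ell/\beta\rceil$ and apply the Borel–Cantelli lemma. ∎

**Proof of Theorem 1.** (a) Over a period, the pointers are independent fair bits. Fix leaves $i,j\ge1$ with lowest common ancestor $a$. The two children of $a$ are placed at $u_i$ and $u_j$ with probability $2^{2-\operatorname{dist}(i,j)}=2p_{ij}$. Given this, the pointer of $a$ decides fairly which operand walks. Now
$$g_{u_j}(u_i,v)+g_{u_i}(u_j,v)=R(u_i,u_j),$$
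so this pair contributes exactly $p_{ij}R(u_i,u_j)$ to $L(v)/\deg(v)$.

The root is placed at $u_i$ with probability $p_{0i}$, and $g_{u_0}(u_i,v)\le R(u_0,u_i)$. Thus $L(v)\le\deg(v)\Lambda$, and Lemma 2 applies.

(b) Average Lemma 1 over all $v$. The measures $\mu+\delta_{u_0}$ and $\alpha$ both have mass $K$, so the right side averages to at least $\Lambda-K\omega$. ∎

### 5.2 Condensation Analysis

From now on the algorithm is Flexible Random-Compute. We first show that two packets of one round are almost never in motion together.

**Lemma 3.** *On any network, fix $\beta\in(0,1)$ and an integer $H\ge1$. In expectation, only $o(T)$ rounds do either of the following before time $T$:*

- *have two packets sent in the same slot;*
- *have a combination at a node whose queue was shorter than $H$ at the start of the slot.*

*Proof.* Fix $\varepsilon\in(0,1)$. Put $H_0=H$, and for $0\le j\le n$ let
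$$s_j=\lceil H_j/\varepsilon\rceil,\qquad H_{j+1}=ns_j+\lceil s_j^2/\varepsilon\rceil.$$
Divide time into consecutive windows as follows. At the start of a window, one of the $n+1$ intervals $[H_j,H_{j+1})$ contains no queue length. Choose such a $j$ and let the window last $s_j$ slots. Call a node *short* if its queue starts below $H_j$, and *long* otherwise. A long node holds at least $s_j^2/\varepsilon\ge H$ packets throughout the window.

An *entry* of a round is the generation of one of its operands, or the transmission of one of its packets by a long node. A round is *troubled* if it has a packet at a short node when the window starts, or has two entries in the window. An untroubled round never has more than one packet that is in transit or at a short node. So it does neither of the things in the statement during the window.

At most $nH_j$ rounds are troubled for the first reason. For the second, suppose that the counters $A_i$ differ pairwise by at least $s_n$ at the start of the window. Then no round has two operands generated in the window.

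Mark the next $s_j$ rounds of each source. Reveal the choices of the long nodes one at a time, and mark the round of each chosen packet. At most $2ns_j$ rounds are ever marked. A round can have two entries only if a long node chooses one of its packets when it is already marked. The expected number of such choices is at most
$$ns_j\cdot\frac{2ns_jK}{s_j^2/\varepsilon}=2n^2K\varepsilon .$$
Such a window therefore has at most $3n^2K\varepsilon s_j$ troubled rounds in expectation.

Any other window has at most $3ns_n$ troubled rounds. The probability that two counters are within $s_n$ of each other at time $t$ tends to zero, so the expected number of these windows is $o(T)$. The total is at most $3n^2K\varepsilon T+o(T)$, and $\varepsilon$ is arbitrary. ∎

On a regular network, a busy node receives no more packets on average than it sends. This limits the combinations in long queues. Let $c_t(v)$ be the number of combinations at $v$ in slot $t$.

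**Lemma 4.** *Let $G$ be regular, and let $U\subseteq V$ contain $k$ sources. Put $F_t=\big(H^2+\sum_{v\in U}Q_t(v)^2\big)^{1/2}$. Then*
$$\mathbb E\sum_{t<T}\sum_{v\in U}\frac{Q_t(v)}{F_t}\,c_t(v)\le\Big(\beta\sqrt k+\frac{n^3}{2H}\Big)T.$$

*Proof.* If $Q_t(v)>0$, then $v$ sends one packet and receives at most one in expectation. So the conditional expectation of $Q_{t+1}(v)-Q_t(v)+c_t(v)$ is at most $\beta\alpha(v)$.

As a function of the queue lengths, $F$ has Hessian of norm at most $1/H$. Hence
$$F_{t+1}-F_t\le\sum_{v\in U}\frac{Q_t(v)}{F_t}\big(Q_{t+1}(v)-Q_t(v)\big)+\frac{n^3}{2H}.$$
By Cauchy–Schwarz, $\sum_{v\in U}\alpha(v)Q_t(v)/F_t\le\sqrt k$. Take expectations, sum over $t$, and use $F_T\ge F_0$. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $U=\{v\}$. Combinations with $Q_t(v)\ge H^2$ have weight at least $H/\sqrt{1+H^2}$. By Lemma 3, the others number $o(T)$ in expectation. Letting $T\to\infty$ and then $H\to\infty$ proves the first claim.

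Now let $\beta$ be sustained, and let $\mu$ be as in Lemma 1. We have just shown that $\mu\le\alpha$, so $\eta=\alpha-\mu$ is a probability distribution on the sources. Let $X,X'$ be independent with law $\eta$. Averaging Lemma 1 over $v=X$ gives
$$\frac2{\beta d}\ge\Lambda+\mathbb E R(X,u_0)-\mathbb E R(X,X')\ge\Lambda-\tfrac12\mathbb E R(X,X')\ge\frac\Lambda2,$$
by the triangle inequality and (3). The bound $8/(K+1)$ also follows from (3). ∎

### 5.3 Flexible Rate Analysis: The Lower Bound

A packet at $v$ moves with probability $1/Q_t(v)$ per slot, so we need to control how fast the queues can grow.

**Lemma 5.** *On any network there is a vector $\gamma\ge0$ with $\sum_v\gamma(v)=\beta K$ such that, with probability $1-o(1)$, for all $v$ and all $t\le t'\le T$,*
$$Q_{t'}(v)\le Q_t(v)+\gamma(v)(t'-t)+O(e).$$

*Proof.* The monotone map $f\mapsto\min(1,\beta\alpha+Pf)$ on $[0,1]^V$ has a fixed point $f$. Let $\gamma=\beta\alpha+Pf-f$. Then $\gamma\ge0$, its sum is $\beta K$, and it vanishes outside $Z=\{v:f(v)=1\}$. In particular $Z\ne\emptyset$.

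For an interval $I=[t,t')$, let $b_I(v)$ be the number of transmissions by $v$ in $I$, minus $f(v)|I|$. By Azuma's inequality, with probability $1-o(1)$, for all $I$ and $v$,
$$Q_{t'}(v)-Q_t(v)\le\gamma(v)|I|+(Pb_I)(v)-b_I(v)+e.\tag{5}$$

On $Z$ we have $b_I\le0$. Since $G$ is connected, there is a vector $\xi$ with $\xi=0$ on $Z$ and $\xi=1+P\xi\ge1$ elsewhere. Let $M\ge0$ be least such that $b_I\le M\xi$ for all $I$.

If $M>0$, equality holds for some $I$ and some $v\notin Z$. Extend $I$ backwards to the last time, at or before its start, at which $v$ was empty. This lowers $b_I(v)$ by at most one. For the extended interval, (5) gives
$$0\le M(\xi(v)-1)-(M\xi(v)-1)+e.$$
So $M\le e+1$, and $Pb_I\le O(e)$ for every $I$.

Finally, given $v$ and $[t,t')$, apply (5) to the longest final subinterval in which $v$ sends in every slot. On that subinterval $b_I(v)\ge0$, and at its start the queue is at most $Q_t(v)+n$. ∎

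**Proof of Theorem 3(a).** Fix a small $\varepsilon>0$ and put $\varepsilon'=\varepsilon/(1000W)$. Call a round *exceptional* once two of its packets have been sent in one slot. Let $\zeta$ be the first time $t'$ at which one of the following fails:

- $Q_{t'}(v)\le Q_t(v)+\gamma(v)(t'-t)+\varepsilon T/n$ for all $v$ and all $t\le t'$;
- $|A_i(t')-\beta t'|\le\varepsilon'T$ for all $i$;
- at most $\varepsilon'T$ rounds are exceptional.

By Lemmas 3 and 5, $\mathbb P(\zeta\le T)\to0$.

Divide time into consecutive windows. A window starting at $t<\zeta$ has length $s=\lceil12\rho Y\rceil\le13\rho Y$, where $Y=N_t+\varepsilon T$. During this window, and before $\zeta$, the queues are bounded by
$$\bar Q(v)=Q_t(v)+\gamma(v)s+\varepsilon T/n.$$
Since $K\le2W$, we have $\sum_v\bar Q(v)=Y+\beta Ks\le2Y$.

**One gate in one window.** Regard delivery as an extra gate, of height $h+1$, above the root. Call a gate *enabled* if all its operand packets exist.

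Take an ordinary gate that is enabled at time $t$ in a non-exceptional round. Follow its two packets until the gate is performed, both packets are sent in one slot, time $\zeta$ arrives, or the window ends. Let $\theta$ be the number of slots this takes.

A packet leaves the position of its partner at most twice in this period: once if the two start together, and once in the last slot. Apply (2) and optional stopping to $g_v$, using $1/\deg(x)\le R_{\max}$. The expected number of times the two packets are sent from $v$ is then at most $\deg(v)(R_{\max}+2R_{\max})\le3\rho$.

A packet at $v$ is sent with probability at least $1/\bar Q(v)$. Hence
$$2\,\mathbb E\theta\le3\rho\sum_v\bar Q(v)\le6\rho Y.$$
For the delivery gate, the single packet is sent from each node at most $\rho$ times in expectation, so $\mathbb E\theta\le2\rho Y$. In either case, Markov's inequality gives:

$(*)$ With probability at least $3/4$, by the end of the window the gate has been performed, or its round is exceptional, or $\zeta$ has occurred.

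**A potential for the schema.** For a gate $a$ of a pending round, let
$$S_a=\sum_b2^{\operatorname{dist}(a,b)},$$
where $b$ ranges over the unperformed gates in the subtree of $a$, including $a$. Set $S_a=0$ if the round is exceptional or $\zeta$ has occurred. Let $\Psi$ be the sum of $\log_2(1+S_a)$ over all gates of all pending rounds.

We have $1+S_a\le4^{h(a)}$, and the heights, including that of delivery, sum to at most $3W$. So a round contributes at most $6W$. Every pending round has a packet, and therefore $\Psi\le6WY$ at the start of the window.

Consider a non-exceptional pending round whose operands have all been generated by time $t$. Each unperformed gate lies at or above an enabled one. Summing a geometric series shows that enabled gates account for at least half of each $S_a$. By $(*)$, the expected value of $S_a$ at the end of the window is at most $5S_a/8$.

If $a$ is unperformed, then $S_a\ge1$. By Jensen's inequality, $\log_2(1+S_a)$ then falls in expectation by at least $\log_2(16/13)>1/4$. The number of unperformed gates in such a round, counting delivery, equals its number of packets. All other rounds together hold at most $3K\varepsilon'T\le\varepsilon T$ packets.

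The rounds already started thus lose at least $(Y-2\varepsilon T)/4$ in expectation, and their contributions never increase. New rounds add at most $6W(\beta s+2\varepsilon'T)\le Y/16$. So the value $\Psi'$ at the end of the window satisfies
$$0\le\Psi'\le\Psi+\frac Y{16},\qquad \mathbb E\Psi'\le\Psi-\frac{3Y}{16}+\frac{\varepsilon T}2 .$$
Multiplying these bounds gives
$$\mathbb E\Psi'^2\le\Psi^2-\frac{3Y^2}{256}+4W\varepsilon TY\le\Psi^2-\frac{Y^2}{128}+1024\,W^2\varepsilon^2T^2.\tag{6}$$

**Summing over windows.** Sum (6) over the windows that start before $\zeta$ and end by time $T$. Both conditions are determined when the window starts. There are at most $1/\varepsilon$ such windows, so $\mathbb E\sum Y^2=O(\varepsilon T^2)$, with a constant independent of $\varepsilon$.

If $\zeta>T$, then $T$ lies in the window that follows the last of these. Since $N_t$ grows by at most $K$ per slot, $N_T=O(\max Y)$. Hence $\mathbb EN_T=O(\sqrt\varepsilon\,T)+o(T)$. As $\varepsilon$ is arbitrary, $\mathbb EN_T=o(T)$, and $\beta$ is sustained. ∎

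### 5.4 Flexible Rate Analysis: The Upper Bound

A packet keeps using transmissions even when its partner does not yet exist. We measure this waste with a clock whose unit of time is proportional to the current backlog.

**Proof of Theorem 3(b).** Let $\beta$ be sustained. By Theorem 2, $\beta K\le8$. Fix an integer $H\ge1600n^4$ such that $5n^3/(2H)\le\beta$.

**Epochs.** Divide the first $T$ slots into epochs and skipped slots. If $N_t<H$ when an epoch is due to start, skip one slot. By (1), the expected number of skipped slots is $o(T)$. Otherwise epoch $k$ starts at this time $t_k$, with $M_k=N_{t_k}$ packets. For $t\ge t_k$ put
$$w_t(v)=\frac1{M_k}\min_{t_k\le s\le t}Q_s(v),\qquad |w_t|=\sum_vw_t(v).$$
The epoch ends at the first time $t$ at which one of the following holds:

1. $t-t_k=M_k$;
2. at least $M_k$ operands have been generated since $t_k$;
3. $|w_t|<3/4$;
4. $t=T$.

In every slot $t$ of the epoch we therefore have $|w_t|\ge3/4$ and $N_t\le2M_k$. We claim that
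$$S:=\mathbb E\sum_kM_k\le98\,T.\tag{7}$$

Epochs ending for reasons 1, 2 and 4 contribute at most $T$, $\beta KT$ and $\beta KT$ respectively.

To handle reason 3, consider any epoch and any node $v$. After the last time at which its queue attains its minimum over the epoch, $v$ sends in every slot. It receives at most one packet per slot in conditional expectation. So its final queue exceeds that minimum by at most the sum of three terms: one, the number of operands generated at $v$ in the epoch, and twice the maximum modulus of its centred reception count.

By Doob's inequality, this maximum has expectation at most $2n\sqrt{M_k}$. Summed over $v$, the first and third terms have expectation at most $5n^2\sqrt{M_k}\le M_k/8$. The minima sum to at most $M_k$, and to less than $3M_k/4$ under reason 3. Telescoping $N_t$ over all epochs and skipped slots gives
$$\tfrac14\,\mathbb E\sum_{k:\ \text{reason 3}}M_k\le\beta KT+S/8 .$$
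Hence $S\le T+6\beta KT+S/2$, which proves (7).

**Heavy combinations.** A combination at node $m$ in slot $t$ of an epoch is *heavy* if $w_t(m)>1/2$, and *light* otherwise. Take $U=V$ in Lemma 4. A heavy combination has $Q_t(m)>M_k/2$ and $F_t\le\sqrt5M_k$, so its weight exceeds $1/5$. Therefore
$$\mathbb E[\text{number of heavy combinations}]\le6\beta\sqrt K\,T.\tag{8}$$

**Progress along a path.** Let each gate select a child of greatest height. This partitions $\mathcal T$ into paths, each with a leaf at its bottom. A path $\Pi$ with $h_\Pi$ gates has gates of heights $1,\dots,h_\Pi$. Thus $\sum_\Pi h_\Pi^2\ge W$ and $h^2\le2W$. For a gate $a$, let $b(a)$ be the bottom leaf of the path through its unselected child.

Fix a round and a path $\Pi$. We claim that, conditionally on the history at any stopping time within an epoch,
$$\mathbb E[\text{light combinations on }\Pi\text{ in the rest of the epoch}]\le13\rho/\kappa.\tag{9}$$

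Let $a$ be the lowest unperformed gate of $\Pi$. Let $X$ be the position of the bottom leaf of $\Pi$, and let $X'$ be the position of $b(a)$. Until $\Pi$ is finished or the epoch ends, follow
$$\Phi=d\sum_vw_t(v)\,g_v(X,X')\in[0,\rho].$$
In each slot we first carry out the moves, then replace $a$ by the next gate if it was performed, and finally update $w$.

*Moves.* By (2), a move of $X$ or $X'$ from node $x$ changes $\Phi$ in expectation by $w_t(x)-|w_t|\,\mathbf 1[X=X']$. Such a move occurs with probability at most $1/Q_t(x)$, and $w_t(x)\le Q_t(x)/M_k$. The epoch has at most $M_k$ slots, so the positive terms total at most $2$ in expectation. Each move made while $X=X'$ contributes a negative term of size at least $3/4$.

*Replacement.* Suppose that $a$ is performed at $m$, and that the new value of $X'$ is $y$. Since $g_v(m,m)-g_v(m,y)=g_m(v,y)$, the potential falls by
$$d\sum_vw_t(v)\,g_m(v,y)\ge0.$$
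If the combination is light and $y\ne m$, this fall is at least $\kappa(|w_t|-w_t(m))\ge\kappa/4$. If $y=m$, the next gate can be performed only in a later slot, and only when one of its operands is sent. So a move with $X=X'$ occurs between the two combinations.

*Weights.* The weights only decrease, so updating them cannot raise $\Phi$.

Apart from the last combination on $\Pi$ in the epoch, each light combination therefore has its own fall of at least $\kappa/4$ or its own move with $X=X'$. Since $\kappa\le1\le\rho$, their expected number is at most $1+4(\rho+2)/\kappa\le13\rho/\kappa$. This proves (9).

**Counting the waiting packets.** In a given round, call a gate $a$ of $\Pi$ *early* if operand $b(a)$ is generated no later than the bottom operand of $\Pi$. From the time that bottom operand is generated, let $r$ be the number of unperformed early gates of $\Pi$.

By symmetry, each gate is early with probability at least $1/2$. So the initial value of $r^2$ has expectation at least $h_\Pi^2/4$. In expectation, all but $o(T)$ of the first $\lfloor\beta T\rfloor$ rounds are delivered by time $T$. The expected total decrease of $r^2$, over all rounds and paths, is therefore at least $\beta TW/4-o(T)$.

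We now bound this decrease from above. One combination lowers $r^2$ by at most $2r\le2h$. Skipped slots contribute $o(T)$. By (8), heavy combinations contribute at most $12h\beta\sqrt K\,T$.

For light combinations in epoch $k$, consider the pairs (round, path) whose bottom operand has been generated by the start of some slot of the epoch. Let $r^*$ be the value of $r$ at the first such slot. We have
$$\sum r^*\le2M_k.$$
To see this, take a gate $a$ counted by some $r^*$. Either $b(a)$ was generated in the epoch before its last slot, or a packet carrying $b(a)$ was present at time $t_k$. In the second case, that packet is labelled by a node of the path with bottom $b(a)$, because $a$ was unperformed. Distinct gates give distinct paths. So each case accounts for at most $M_k$ gates.

By (9) and (7), light combinations contribute at most
$$2\cdot\frac{13\rho}\kappa\cdot2S\le\frac{5096\,\rho}\kappa\,T.$$
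Comparing the two bounds on the total decrease gives
$$\frac{\beta W}4\le\frac{5096\,\rho}\kappa+12\beta h\sqrt K.$$
Finally, $12h\sqrt K\le12\sqrt{2WK}\le W/8+576K$, and $\beta K\le8$. Hence $\beta W/8\le9704\,\rho/\kappa$, which proves the theorem. ∎

**Proof of Corollary 4.** Part (a) follows from Theorems 1(a) and 2.

For (b), the complete graph has $\rho<2$ and $\kappa=(n-1)/n$. Every placement has $L(v)\le(2K-1)\rho<4K$. Apply Lemma 2 and Theorem 3(b).

For (c), take a copy of $\mathcal T$ with the sources at its leaves and the sink attached to its root. Identify each node of degree one with the subdividing node of a new copy of the complete graph on four nodes with one edge subdivided. The resulting network is 3-regular. Place each gate at its own copy.

Every tree edge is a bridge. So for a tree edge from $x$ to its parent $x'$, the value $g_{x'}(x,v)$ is $1$ if the edge separates $v$ from the sink, and $0$ otherwise. Hence $L(v)\le3(\log_2K+1)$. Apply Lemma 2 and Theorem 2.

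For the last assertion, choose $\beta$ between the two bounds. The fixed algorithm then has $\tau^\ell/\ell\to1/\beta$. If its computation time dominated the flexible one for all large $\ell$, the flexible algorithm would sustain $\beta$, a contradiction. ∎

## 6 Conclusion and Future Work

On vertex-transitive networks, one explicit quantity determines the capacity of random walk-based computation within a factor of two. It is enough to let one operand of each gate wait while the other walks. Opportunistic combination can lose much more than this factor, because it concentrates the computation at the sources and keeps moving packets whose partners do not yet exist.

**Discussion: How general are the results?** The capacity formula needs some homogeneity. The network in Corollary 4(c) has $d\Lambda=\Omega(K)$ but capacity $\Omega(1/\log K)$.

Theorem 3(b), and hence Corollary 4(b), uses the rule that a received packet triggers at most one combination. We have not proved it for the variant in which a result is immediately combined again. Theorems 2 and 3(a) do not depend on that rule. Their proofs need only that queue lengths change by a bounded amount per slot and that a packet reaching its waiting partner is combined. The separation in Corollary 4(c) therefore also holds for that variant.

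**Future work: Exact rates and delay.** Our results concern long-run rates. They do not bound the delay of an individual round under the flexible algorithm, and they do not show that its sustained rates form an interval. It also remains open to close the factor of two in Theorem 1 and to characterise the capacity of arbitrary networks.
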